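\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}

\begin{document}

\title{Consistent Opponent Modeling under Minimal Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that models its opponent must choose between strategies that earn reward and strategies that reveal information. In imperfect-information games, the Bayesian posterior and its sequence-form mode are known to converge to the opponent's strategy if informative strategies are played a constant fraction of the time. This requirement forces linear regret even in Kuhn poker. We show that no frequency requirement is needed: it suffices that the strategies played infinitely often identify the opponent. The condition is also necessary, so the posterior and its mode are consistent whenever any algorithm is. The guarantee holds for every opponent strategy and extends to adaptive opponents whose strategies converge. We also prove error bounds that hold at all times and depend on neither the length of the match nor the smallest probabilities in the game. As a consequence, when payoffs are observed, Thompson's response with the full posterior has almost surely logarithmic regret against every static opponent, with no forced exploration and no identifiability assumption.
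\end{abstract}

\section{Introduction}
\label{se:intro}

Against a suboptimal opponent, an agent that learns from past play can earn much more than one that follows an equilibrium. In imperfect-information games, what the agent can learn depends on how it plays. A poker player who never bets does not find out how the opponent responds to a bet, and a player who folds does not see the opponent's cards. A successful agent will eventually play its most profitable strategies nearly all of the time, so its data will be extremely unbalanced. We would like the opponent model to be reliable on data of this kind.

We use the repeated game setting of Ganzfried~\cite{G}. We are player $i$ in a finite two-player extensive-form game with perfect recall, not necessarily zero sum. Let $S_i$ be our set of pure strategies, and let $Q_i$ and $Q_{-i}$ be the players' sets of action sequences, including the empty sequence. The opponent's realization plans form the polytope
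\[
\M=\{\y:\mathbf{F}\y=\mathbf{f},\ \y\geq\mathbf{0}\}\subseteq[0,1]^{Q_{-i}},
\]
where $\mathbf{F}\y=\mathbf{f}$ are the sequence-form constraints~\cite{KMS}. Its affine hull is a translate of $V=\ker\mathbf{F}$, whose dimension we denote by $d\geq1$.

At the end of an iteration we learn only a set of leaves containing the one that was reached. These sets, called \emph{observations}, form a partition $O$ of the leaves. We remember our own moves, so the leaves in an observation $o$ share one sequence $\sigma(o)\in Q_i$. Define the linear form
\[
\phi_o(\y)=\sum_{\ell\in o}p_\ell\, y_{r(\ell)},
\]
where $p_\ell$ is the product of the chance probabilities leading to $\ell$ and $r(\ell)$ is the opponent's sequence at $\ell$. Let $O_s$ be the set of observations $o$ such that $s$ prescribes every action in $\sigma(o)$. When we play $s$ against $\y$, the distribution $P_s(\y)$ of our observation gives probability $\phi_o(\y)$ to each $o\in O_s$.

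A \emph{selection rule} specifies the distribution of our strategy $s_t\in S_i$ given the history $(s_1,o_1,\ldots,s_{t-1},o_{t-1})$. Iteration $t$ is then played with fresh randomization. Let $N_s(T)$ be the number of $t\leq T$ with $s_t=s$. The opponent is \emph{static} if it always uses the same plan $\y^*$. Given prior parameters $\alpha_r\geq1$, the posterior $\Pi_T$ has density on $\M$ proportional to
\[
w_T(\y)=\prod_{r\in Q_{-i}}y_r^{\alpha_r-1}\prod_{t=1}^T\phi_{o_t}(\y),
\]
with respect to Lebesgue measure on the affine hull (here $0^0=1$). For any history that can occur, $w_T$ is positive on the relative interior of $\M$. The FMAP algorithm of~\cite{G} outputs a maximizer $\hat\y_T$ of $w_T$, which it finds by convex optimization. It has the following guarantee.

\begin{theorem}[{\cite[Proposition 4]{G}}]
\label{th:old}
Suppose that the opponent is static and that some $S_0\subseteq S_i$ has two properties:
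\begin{enumerate}
\item distinct plans $\y\in\M$ give distinct tuples $(P_s(\y))_{s\in S_0}$;
\item $\liminf_T N_s(T)/T>0$ almost surely for each $s\in S_0$.
\end{enumerate}
Then almost surely $\Pi_T$ concentrates at $\y^*$ and $\hat\y_T\to\y^*$.
\end{theorem}

Nguyen, Seo, and Wang~\cite{NSW} recently dropped the first assumption by proving convergence up to observational equivalence. They still require exploration at a linear rate. In statistics, general results for adaptively chosen experiments require the information to grow faster than $\log T$~\cite{LW,CHY}, or faster than $\log\log T$ when there are finitely many experiments~\cite{P}. There is a natural reason for such conditions. Frequently played strategies produce unbounded fluctuations in the likelihood, and these could outweigh the evidence from strategies that are played rarely.

We show that this does not happen in two-player games. Our main result (Proposition~\ref{pr:main}) describes where the posterior concentrates under an arbitrary selection rule, with neither assumption of Theorem~\ref{th:old}. In particular, the second assumption can be replaced by $N_s(T)\to\infty$, at any rate. This yields a necessary and sufficient condition for consistency (Corollary~\ref{co:iff}). We also give an explicit finite-time bound (Proposition~\ref{pr:finite}) and use it to analyze Thompson's response (Proposition~\ref{pr:thompson}). Examples show that the main result fails for priors with $\alpha_r<1$ and for two independent opponents, and that the dependence of the finite-time bound on the game size cannot be improved in general.

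\section{Consistent opponent modeling}
\label{se:consistent}

We first determine what a selection rule must do for any algorithm to succeed. Define the random sets
\[
S_\infty=\{s\in S_i:N_s(T)\to\infty\},\qquad
\M_\infty=\{\y\in\M:P_s(\y)=P_s(\y^*)\text{ for all }s\in S_\infty\}.
\]
The polytope $\M_\infty$ consists of the plans that our recurring strategies cannot distinguish from $\y^*$.

\begin{definition}
A selection rule is identifying at $\y^*$ if $\M_\infty=\{\y^*\}$ almost surely against the static opponent $\y^*$. An opponent modeling algorithm is consistent under a selection rule if, against every static $\y^*\in\M$, its models converge to $\y^*$ in probability.
\end{definition}

Using convergence in probability makes the next result stronger. Our positive results will give almost sure convergence.

\begin{proposition}
\label{pr:necessary}
If a selection rule is not identifying at some $\y^*$, then no algorithm is consistent under it.
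\end{proposition}
\begin{proof}
There are countably many pairs $(J,T_0)$ with $J\subseteq S_i$ and $T_0\in\mathbb{N}$. So we can fix a pair with two properties. First, against $\y^*$ the event that $s_t\in J$ for all $t>T_0$ has probability $\gamma>0$. Second, some plan $\y\neq\y^*$ has $P_s(\y)=P_s(\y^*)$ for all $s\in J$.

Let $\y'=(\y+\y^*)/2$. Then $\phi_o(\y')\geq\phi_o(\y^*)/2$ for all $o$, and $P_s(\y')=P_s(\y^*)$ for $s\in J$. Hence every finite history that uses only $J$ after time $T_0$ is at least $2^{-T_0}$ times as likely against $\y'$ as against $\y^*$. Let $B$ be a closed neighborhood of $\y^*$ that excludes $\y'$. If the models converge in probability to $\y^*$ against $\y^*$, then against $\y'$ they lie in $B$ with probability at least $2^{-T_0}\gamma-o(1)$. So they do not converge to $\y'$.
\end{proof}

The gap between this necessary condition and the assumptions of Theorem~\ref{th:old} is costly. Write $u(s,\y)$ for our expected payoff, and define the gaps and the regret by
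\[
\Delta_s=\max_{s'}u(s',\y^*)-u(s,\y^*),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_{s_t}.
\]
In Kuhn poker~\cite{K}, each player antes one unit and receives one card from a three-card deck. Player 1 bets one unit or checks, and after a check player 2 bets or checks. A player facing a bet calls or folds. If nobody folds, both cards are shown and the higher card wins.

\begin{proposition}
\label{pr:kuhn}
Suppose we are player 1 in Kuhn poker. For Lebesgue-almost every $\y^*$, any rule satisfying the assumptions of Theorem~\ref{th:old} has $\liminf_T\mathrm{Reg}_T/T>0$ almost surely.
\end{proposition}
\begin{proof}
For each of our cards, the value of betting is a nonconstant affine function of the opponent's calling probabilities. The optimal value of checking depends only on the opponent's betting probabilities. So outside a null set of opponents there are no ties, and all best responses take the same opening action with each card.

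One of the two opening actions is then taken with at most one of the three cards. Choose a card $X$ such that this action is not taken with either of the other cards. No best response reaches the information set where the opponent holds $X$ and faces this action. Therefore $S_0$ must contain a strategy with $\Delta_s>0$, and that strategy is played with positive lower frequency.
\end{proof}

\section{Analysis of the algorithm}
\label{se:analysis}

The proof of Theorem~\ref{th:old} divides the log-likelihood by $T$, which erases every strategy played $o(T)$ times. We proceed differently. We show that every plan far from $\y^*$ can be moved toward $\y^*$ by one of finitely many translations, in such a way that no observation probability moves away from its true value. The effect of each translation on the posterior is controlled by a single likelihood ratio.

Let $\Phi$ be the family of linear forms consisting of the coordinates $y_r$ and the forms $\phi_o$. Put
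\[
m=|Q_{-i}|+|O|,\qquad A=\sum_r(\alpha_r-1),\qquad \Gamma=3d\log m+A\log2 .
\]
Note that $m\geq d+1$. Given $\y^*,\y\in\M$, say that $\z\in\y^*+V$ is \emph{between} $\y^*$ and $\y$ if, for every $\phi\in\Phi$, the number $\phi(\z)$ lies in the closed interval with endpoints $\phi(\y^*)$ and $\phi(\y)$. Since $\Phi$ contains the coordinates, both $\z$ and $\y+\y^*-\z$ then belong to $\M$.

The first lemma is a version of the classical decomposition into sign-compatible vectors~\cite{R}, with a count of the lists of vectors that are needed.

\begin{lemma}
\label{le:lists}
There is a family of at most $m^{2d}$ lists, each containing at most $d$ nonzero vectors of $V$, with the following property. For all $\y^*,\y\in\M$ there are a list $(\g_k)$ in the family and numbers $\lambda_k\geq0$ such that $\y-\y^*=\sum_k\lambda_k\g_k$, and $\y^*+\sum_k\mu_k\g_k$ is between $\y^*$ and $\y$ whenever $0\leq\mu_k\leq\lambda_k$ for all $k$.
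\end{lemma}
\begin{proof}
The forms in $\Phi$ that are nonzero on $V$ define at most $m$ hyperplanes through the origin of $V$. Such hyperplanes divide a $d$-dimensional space into at most $2\sum_{j<d}\binom{m-1}{j}\leq2m^{d-1}$ regions~\cite{C}. The closure of a region is the set of vectors in $V$ on which each form has a prescribed weak sign. For each cone $C\neq\{\mathbf{0}\}$ obtained by intersecting such a closure with some of the hyperplanes, fix a nonzero vector $\g(C)\in C$.

Let $\h_0=\y-\y^*$, and let $C_0$ be the closure of a region with $\h_0\in C_0$. Given $\h_{k-1}\in C_{k-1}$, stop if $C_{k-1}=\{\mathbf{0}\}$. Otherwise set
\[
\g_k=\g(C_{k-1}),\qquad
\lambda_k=\min\left\{\frac{\phi(\h_{k-1})}{\phi(\g_k)}:\phi\in\Phi,\ \phi(\g_k)\neq0\right\}.
\]
The set is nonempty because $\Phi$ contains the coordinates, and $\lambda_k\geq0$ because both vectors lie in $C_0$. Let $\psi_k$ be a form attaining the minimum. Then
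\[
\h_k:=\h_{k-1}-\lambda_k\g_k\in C_k:=C_{k-1}\cap\ker\psi_k .
\]
The forms $\psi_1,\ldots,\psi_{k-1}$ vanish at $\g_k$ and $\psi_k$ does not. So the $\psi_k$ are linearly independent on $V$, and the process stops after at most $d$ steps with remainder zero.

All the $\g_k$ lie in $C_0$, so each form has the same weak sign on all of them. This gives the betweenness claim. Finally, the list is determined by $C_0$ and the sequence $(\psi_k)$, padded arbitrarily to length $d$. So there are at most $2m^{d-1}m^d\leq m^{2d}$ lists.
\end{proof}

\begin{lemma}
\label{le:tests}
Fix $\y^*\in\M$.
\begin{enumerate}
\item[(a)] For every seminorm $\|\cdot\|$ on $V$ and every $\epsilon>0$, there is a set $Z\subseteq\{\z\in\M:\|\z-\y^*\|\geq\epsilon\}$ with $|Z|\leq m^{3d}$ such that, for every $\y\in\M$ with $\|\y-\y^*\|\geq2\epsilon$, some $\z\in Z$ is between $\y^*$ and $\y$.
\item[(b)] For every $\eta\in(0,1)$, there is a set $Z'\subseteq\M$ with $|Z'|\leq m^{3d}\eta^{-d}$ such that, for every $\y\in\M$, some $\z\in Z'$ is between $\y^*$ and $\y$ and satisfies $\|\y-\z\|_\infty\leq\eta$.
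\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $\y-\y^*$ as in Lemma~\ref{le:lists}. In each case we choose $\mu_k\in[0,\lambda_k]$ and take $\z=\y^*+\sum_k\mu_k\g_k$.

(a) Suppose first that $\lambda_k\|\g_k\|\geq\epsilon$ for some $k$. Take $\mu_k=\epsilon/\|\g_k\|$ for one such $k$ and set the other coefficients to zero. Then $\|\z-\y^*\|=\epsilon$. Otherwise set $\mu_k=0$ when $\|\g_k\|=0$, and for the other $k$ obtain $\mu_k\|\g_k\|$ by rounding $\lambda_k\|\g_k\|$ down to a multiple of $\epsilon/d$. Then $\|\y-\z\|\leq\epsilon$, so $\|\z-\y^*\|\geq\epsilon$. In both cases $\mu_k\|\g_k\|\in\{0,\epsilon/d,\ldots,\epsilon\}$. Each list therefore contributes at most $(d+1)^d\leq m^d$ points.

(b) We have $\lambda_k\|\g_k\|_\infty\leq1$ because $\y^*+\lambda_k\g_k\in\M$. Round each of these numbers down to a multiple of $\eta/d$. The total error is at most $\eta$, and each list contributes at most $(1+d/\eta)^d\leq(m/\eta)^d$ points.
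\end{proof}

For $\z\in\M$ and $\theta\in(0,1)$, define
\[
\rho_{\theta,o}(\z)=\frac{\phi_o(\z)}{(1-\theta)\phi_o(\y^*)+\theta\phi_o(\z)},\qquad
R_{\theta,T}(\z)=\prod_{t=1}^T\rho_{\theta,o_t}(\z),
\]
where $\rho_{\theta,o}(\z)=1$ if the denominator is zero. The next lemma holds for every sequence of observations.

\begin{lemma}
\label{le:shift}
Suppose $\z$ is between $\y^*$ and $\y$, and let $\y'=\y-(1-\theta)(\z-\y^*)$. Then $\y'\in\M$ and
\[
w_T(\y)\leq\theta^{-A}R_{\theta,T}(\z)\,w_T(\y').
\]
\end{lemma}
\begin{proof}
We have $\y'=\theta\y+(1-\theta)(\y+\y^*-\z)$, so $\y'\in\M$ and $\y'\geq\theta\y$. Since $\alpha_r\geq1$, the prior factor at $\y$ is at most $\theta^{-A}$ times the prior factor at $\y'$.

It remains to show $\phi_o(\y)\leq\rho_{\theta,o}(\z)\phi_o(\y')$ for each $o$. Write $p=\phi_o(\y^*)$, $q=\phi_o(\z)$, $x=\phi_o(\y)$, and $\gamma=(1-\theta)(q-p)$. If $p=q$, both sides equal $x$. Otherwise $q-\gamma=(1-\theta)p+\theta q>0$, and the claim reads $x(q-\gamma)\leq q(x-\gamma)$. This is equivalent to $\gamma(x-q)\geq0$, which holds because $q$ lies between $p$ and $x$.
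\end{proof}

To treat the posterior and its mode together, define for closed $C\subseteq\M$
\[
\Psi_T(C)=\max\left\{\Pi_T(C),\ \frac{\sup_C w_T}{\max_\M w_T}\right\},\qquad \Psi_T(\emptyset)=0 .
\]
If $\Psi_T(C)<1$, then $C$ contains no maximizer of $w_T$. For fixed $\z$, the map $\y\mapsto\y'$ is a translation and preserves Lebesgue measure. Consider the closed set of $\y$ for which $\z$ is between $\y^*$ and $\y$. Integrating or maximizing the inequality of Lemma~\ref{le:shift} over this set shows that its $\Psi_T$ value is at most $\theta^{-A}R_{\theta,T}(\z)$. With $\theta=1/2$ and $Z$ from Lemma~\ref{le:tests}(a), we obtain
\begin{equation}
\label{eq:key}
\Psi_T\big(\{\y\in\M:\|\y-\y^*\|\geq2\epsilon\}\big)\leq2^A\sum_{\z\in Z}R_{1/2,T}(\z).
\end{equation}

We measure the information supplied by a strategy $s$ using the Le Cam divergence and the total variation seminorm,
\[
D_s(\z)=\sum_{o\in O_s}\frac{(\phi_o(\z)-\phi_o(\y^*))^2}{2(\phi_o(\z)+\phi_o(\y^*))},\qquad
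\|\h\|_s=\frac12\sum_{o\in O_s}|\phi_o(\h)|,
\]
omitting terms with zero denominator. Thus $\|\z-\y^*\|_s$ is the total variation distance between $P_s(\z)$ and $P_s(\y^*)$. The identity $\frac{2pq}{p+q}=\frac{p+q}{2}-\frac{(p-q)^2}{2(p+q)}$ and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}
\label{eq:lecam}
\sum_{o\in O_s}\phi_o(\y^*)\rho_{1/2,o}(\z)=1-D_s(\z),\qquad D_s(\z)\geq\|\z-\y^*\|_s^2 .
\end{equation}

We can now prove the main result. A static opponent is the special case $\y_t=\y^*$.

\begin{proposition}[Consistency under Minimal Excitation]
\label{pr:main}
Let $\alpha_r\geq1$ for all $r$, and let the selection rule be arbitrary. Suppose that at iteration $t$ the opponent uses a plan $\y_t$, which may depend on earlier play, and that $\y_t$ converges almost surely to a possibly random limit $\y^*\in\M$. Then almost surely
\[
\Psi_T(C)\to0\quad\text{for every closed }C\subseteq\M\text{ disjoint from }\M_\infty .
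\]
Consequently the posterior concentrates on $\M_\infty$, and the distance to $\M_\infty$ tends to zero both for the posterior mean and for every sequence of maximizers $\hat\y_T$.
\end{proposition}
\begin{proof}
Let $N_{s,o}(T)$ count the iterations up to $T$ with $s_t=s$ and $o_t=o$. For $o\in O_s$, the process
\[
\sum_{t\leq T:\,s_t=s}\frac{\mathbf{1}\{o_t=o\}-\phi_o(\y_t)}{N_s(t)}
\]
is a martingale with respect to the full history of both players. Its second moment is at most $\sum_kk^{-2}$, so it converges almost surely. By Kronecker's lemma and $\y_t\to\y^*$, almost surely
\begin{equation}
\label{eq:freq}
N_{s,o}(T)/N_s(T)\to\phi_o(\y^*)\qquad\text{for all }s\in S_\infty,\ o\in O_s .
\end{equation}
Fix a sample path satisfying (\ref{eq:freq}). The rest of the argument is deterministic.

Use the seminorm $\|\h\|=\max_{s\in S_\infty}\|\h\|_s$, for which $\|\y-\y^*\|=0$ exactly when $\y\in\M_\infty$. By compactness, there is $\epsilon>0$ with $\|\y-\y^*\|\geq2\epsilon$ on $C$. By (\ref{eq:key}), it suffices to show $R_{1/2,T}(\z)\to0$ for each of the finitely many $\z\in Z$. Since $x\leq e^{x-1}$,
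\[
R_{1/2,T}(\z)\leq\exp\Big(\sum_{s\in S_i}L_s(T)\Big),\qquad
L_s(T)=\sum_{o\in O_s}N_{s,o}(T)\big(\rho_{1/2,o}(\z)-1\big).
\]
There are three cases.
\begin{enumerate}
\item If $s\notin S_\infty$, then $L_s(T)$ is eventually constant.
\item If $s\in S_\infty$ and $P_s(\z)=P_s(\y^*)$, then $\rho_{1/2,o}(\z)=1$ for all $o\in O_s$. So $L_s(T)=0$ for every $T$.
\item If $s\in S_\infty$ and $P_s(\z)\neq P_s(\y^*)$, then (\ref{eq:lecam}) and (\ref{eq:freq}) give $L_s(T)/N_s(T)\to-D_s(\z)<0$. So $L_s(T)\to-\infty$.
\end{enumerate}
The third case occurs for at least one $s$, because $\|\z-\y^*\|\geq\epsilon$. Hence $R_{1/2,T}(\z)\to0$. The claim about the posterior mean follows because $\M_\infty$ is convex and $\M$ is bounded.
\end{proof}

\begin{corollary}
\label{co:iff}
For any selection rule, the following are equivalent:
\begin{enumerate}
\item the rule is identifying at every $\y^*\in\M$;
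\item $\hat\y_T\to\y^*$ almost surely against every static $\y^*$;
\item $\Pi_T$ concentrates at $\y^*$ almost surely against every static $\y^*$;
\item some algorithm is consistent under the rule.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{pr:main}, the first statement implies the second and third. Each of these implies the fourth, using the mode or the mean as the model. The fourth implies the first by Proposition~\ref{pr:necessary}.
\end{proof}

For example, in Kuhn poker an opening action taken infinitely often with one card identifies, through showdowns, the opponent's response with each of the other two cards. So $\M_\infty=\{\y^*\}$ exactly when each opening action is taken infinitely often with at least two different cards. Note also that the optimization need not be exact. Since $\Psi_T(C)\to0$, Proposition~\ref{pr:main} covers all models whose log posterior stays within a constant of the maximum.

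The same comparison gives a finite-time bound. We use Ville's inequality: a nonnegative supermartingale with initial value at most $K$ exceeds $K/\delta$ at some time with probability at most $\delta$.

\begin{proposition}[Finite-Time Concentration]
\label{pr:finite}
Fix a static opponent $\y^*\in\M$, a selection rule, a seminorm $\|\cdot\|$ on $V$, $\epsilon>0$, and $\delta\in(0,1)$. Let
\[
I_T(\epsilon)=\inf\Big\{\sum_{t=1}^TD_{s_t}(\z):\z\in\M,\ \|\z-\y^*\|\geq\epsilon\Big\}.
\]
With probability at least $1-\delta$, simultaneously for all $T$,
\[
\Psi_T\big(\{\y\in\M:\|\y-\y^*\|\geq2\epsilon\}\big)\leq\delta^{-1}e^{\Gamma-I_T(\epsilon)} .
\]
On this event, $\|\hat\y_T-\y^*\|<2\epsilon$ whenever $I_T(\epsilon)>\Gamma+\log(1/\delta)$.
\end{proposition}
\begin{proof}
Take $Z$ from Lemma~\ref{le:tests}(a), and note that it does not depend on the data. By (\ref{eq:lecam}) and $(1-D)e^D\leq1$, the process
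\[
W_T=\sum_{\z\in Z}R_{1/2,T}(\z)\exp\Big(\sum_{t=1}^TD_{s_t}(\z)\Big)
\]
is a nonnegative supermartingale, and $W_0\leq m^{3d}$. With probability at least $1-\delta$ we have $W_T\leq m^{3d}/\delta$ for all $T$. Each exponent is at least $I_T(\epsilon)$, so the claim follows from (\ref{eq:key}).
\end{proof}

In particular, the model predicts the outcome of each strategy at a rate set by that strategy's own count, whatever we do in the other iterations.

\begin{corollary}
\label{co:rate}
Fix a static opponent, a selection rule, and $s\in S_i$. With probability at least $1-\delta$, for all $T$ with $N_s(T)\geq1$,
\[
\|\hat\y_T-\y^*\|_s\leq4\sqrt{\frac{\Gamma+\log(1/\delta)+2\log\log(eN_s(T))}{N_s(T)}} .
\]
\end{corollary}
\begin{proof}
For each $j\geq1$, apply Proposition~\ref{pr:finite} to $\|\cdot\|_s$ with $\epsilon=2^{-j}$ and failure probability $\delta/(j(j+1))$. Suppose all of these bounds hold. Write $N=N_s(T)$ and $x=\|\hat\y_T-\y^*\|_s\leq1$. If $x>0$, choose $j\geq1$ with $2^{1-j}\leq x<2^{2-j}$. By (\ref{eq:lecam}),
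\[
N4^{-j}\leq I_T(2^{-j})\leq\Gamma+\log(1/\delta)+\log(j(j+1)).
\]
If $4^j<N$, then $j\leq\log N$ and the last term is at most $2\log\log(eN)$. Otherwise $N4^{-j}\leq1\leq\Gamma$. In both cases the claim follows from $x<4\cdot2^{-j}$.
\end{proof}

Under the first assumption of Theorem~\ref{th:old}, $\max_{s\in S_0}\|\cdot\|_s$ is a norm on $V$. So if $n_T=\min_{s\in S_0}N_s(T)\to\infty$, then almost surely
\[
\|\hat\y_T-\y^*\|_\infty=O\Big(\sqrt{(\log\log n_T)/n_T}\Big).
\]
By the law of the iterated logarithm, this order is attained already when the opponent makes one observed choice between two equally likely actions.

\section{Responding to the model}
\label{se:responses}

In this section the opponent is static. For the statements about regret, we assume that our payoff is determined by our observation, as it is in poker, and is scaled to $[0,1]$. Then
\begin{equation}
\label{eq:payoff}
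|u(s,\y)-u(s,\y^*)|\leq\|\y-\y^*\|_s .
\end{equation}
In contrast to Proposition~\ref{pr:kuhn}, consistency is now compatible with regret that grows as slowly as we like.

\begin{corollary}
\label{co:sparse}
Fix any infinite set $\mathcal{T}$ of iterations. Play a uniformly random pure strategy when $t\in\mathcal{T}$, and a best response to $\hat\y_{t-1}$ otherwise. Then almost surely $P_s(\hat\y_T)\to P_s(\y^*)$ for every $s$, and
\[
\mathrm{Reg}_T\leq|\mathcal{T}\cap\{1,\ldots,T\}|+O(1).
\]
If some $S_0$ satisfies the first assumption of Theorem~\ref{th:old}, then also $\hat\y_T\to\y^*$ almost surely.
\end{corollary}
\begin{proof}
Almost surely $S_\infty=S_i$, so Proposition~\ref{pr:main} gives both convergence claims. By (\ref{eq:payoff}) and the finiteness of $S_i$, for all large $T$ every best response to $\hat\y_T$ is a best response to $\y^*$.
\end{proof}

We can also do without forced exploration. The reason is that no selection rule can drive the posterior mass near the truth to zero.

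\begin{proposition}
\label{pr:mass}
For every selection rule, every $\y^*\in\M$, and all $\eta,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Pi_T\big(\|\y-\y^*\|_\infty\leq2\eta\big)\geq\delta\,\eta^{A+d}m^{-3d}\qquad\text{for all }T.
\]
\end{proposition}
\begin{proof}
Take $Z'$ from Lemma~\ref{le:tests}(b). For $\z\in Z'$, let $Y_\z$ be the closed set of $\y\in\M$ such that $\z$ is between $\y^*$ and $\y$ and $\|\y-\z\|_\infty\leq\eta$. These sets cover $\M$. Apply Lemma~\ref{le:shift} with $\theta=\eta$. For $\y\in Y_\z$ we have $\y'-\y^*=(\y-\z)+\eta(\z-\y^*)$, so $\|\y'-\y^*\|_\infty\leq2\eta$. Integrating over $Y_\z$ and summing over $\z$ gives
\[
1\leq\eta^{-A}\,\Pi_T\big(\|\y-\y^*\|_\infty\leq2\eta\big)\sum_{\z\in Z'}R_{\eta,T}(\z).
\]
The inequality $pq\leq((1-\eta)p+\eta q)((1-\eta)q+\eta p)$ shows that $\sum_{o\in O_s}\phi_o(\y^*)\rho_{\eta,o}(\z)\leq1$ for each $s$. So the sum over $Z'$ is a nonnegative supermartingale with initial value at most $m^{3d}\eta^{-d}$. Ville's inequality completes the proof.
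\end{proof}

\emph{Thompson's response}~\cite{S} draws a plan from the posterior at each iteration and plays a best response to it. We draw from the full posterior $\Pi_{t-1}$ and break ties by a fixed order. Let $\Delta$ be the smallest positive gap $\Delta_s$. If there is none, the regret is zero.

\begin{proposition}
\label{pr:thompson}
Against every static $\y^*\in\M$, Thompson's response satisfies
\[
\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\leq\frac{64\,|Q_i|}{\Delta}\qquad\text{almost surely.}
\]
\end{proposition}
\begin{proof}
Choose $\eta$ so small that every best response to a plan with $\|\y-\y^*\|_\infty\leq2\eta$ has gap zero. Letting $\delta\to0$ in Proposition~\ref{pr:mass}, almost surely there is $c>0$ such that at every iteration a strategy with gap zero is selected with conditional probability at least $c$. By the strong law for bounded martingale differences, for each large $T$ some strategy $s^*_T$ with gap zero has $N_{s^*_T}(T)\geq cT/(2|S_i|)$.

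For $\sigma\in Q_i$, let $E_\sigma(T)$ count the $t\leq T$ for which $s_t$ prescribes all actions in $\sigma$. Let $n_s(T)\geq N_s(T)$ be the minimum of $E_\sigma(T)$ over the sequences prescribed by $s$. The summand of $D_s(\z)$ indexed by $o$ appears $E_{\sigma(o)}(T)$ times in $\sum_{t\leq T}D_{s_t}(\z)$. So $I_T(\epsilon)\geq n_s(T)\epsilon^2$ for the seminorm $\|\cdot\|_s$. By finitely many applications of Proposition~\ref{pr:finite}, with $\delta\to0$, almost surely there is a finite $K$ such that
\[
\Pi_T\big(\|\y-\y^*\|_{s'}\geq\Delta_s/2\big)\leq Ke^{-n_{s'}(T)\Delta_s^2/16}
\]
for all $T$ and all $s,s'\in S_i$ with $\Delta_s>0$.

If such an $s$ is a best response to $\y$, then (\ref{eq:payoff}) gives $\Delta_s\leq\|\y-\y^*\|_s+\|\y-\y^*\|_{s^*_T}$. Hence for large $T$ the conditional probability that $s_{T+1}=s$ is at most
\[
Ke^{-n_s(T)\Delta_s^2/16}+Ke^{-cT\Delta^2/(32|S_i|)} .
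\]
The events $\{s_{T+1}=s,\ n_s(T)\geq32\Delta_s^{-2}\log T\}$ therefore have almost surely summable conditional probabilities. By the conditional Borel--Cantelli lemma, only finitely many of them occur.

So, apart from finitely many iterations, each $t\leq T$ with $\Delta_{s_t}>0$ has a sequence $\sigma$ prescribed by $s_t$ for which
\[
k:=E_\sigma(t-1)<32\Delta_{s_t}^{-2}\log T\leq32\Delta^{-2}\log T .
\]
Iteration $t$ increases $E_\sigma$, so each pair $(\sigma,k)$ arises at most once. Its cost $\Delta_{s_t}$ is at most $1$ if $k=0$, and at most $\sqrt{32(\log T)/k}$ otherwise. Using $\sum_{1\leq k\leq x}k^{-1/2}\leq2\sqrt{x}$, we obtain $\mathrm{Reg}_T\leq|Q_i|(1+64\Delta^{-1}\log T)+O(1)$.
\end{proof}

The $O(1)$ terms in this section are random and may be large. We do not claim bounds on expected regret.

\section{Examples}
\label{se:examples}

We give three examples that mark the limits of our results. In~\cite{G}, the condition $\alpha_r\geq1$ is introduced to make the optimization problem concave. For symmetric priors it is also the exact threshold for Proposition~\ref{pr:main} to hold in all games.

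\begin{proposition}
\label{pr:alpha}
For every $\alpha\in(0,1)$ there are a game, an interior plan $\y^*$, and a deterministic rule that is identifying at every plan, such that with $\alpha_r=\alpha$ for all $r$ the posterior mass of a neighborhood of $\y^*$ tends to zero almost surely.
\end{proposition}
\begin{proof}
Choose $k$ with $k(1-\alpha)>5$. The opponent privately picks $j\in\{0,\ldots,k\}$, and we pick $s$ or $s'$. Under $s$ we are shown $j$ if $j\geq1$, and a uniformly random element of $\{1,\ldots,k\}$ if $j=0$. Under $s'$ we are told whether $j=0$, but the answer is reversed with probability $1/3$. Together these strategies identify $\y$. Let $\y^*=(\frac12,\frac1{2k},\ldots,\frac1{2k})$. Play so that $N_{s'}(T)=n=\lfloor\log T\rfloor$, and put $N=T-n$.

The likelihood from $s'$ lies in $[3^{-n},1]$. Up to a factor independent of $\y$, the likelihood from $s$ is $\exp(-N D_{\mathrm{KL}}(\hat p\,\|\,P_s(\y)))$, where $\hat p$ is the empirical distribution. Let $B$ be a compact neighborhood of $\y^*$ in the relative interior of $\M$, so that the prior density is bounded on $B$. Use Pinsker's inequality and integrate in the affine coordinates $(y_0,P_s(\y))$. This bounds the unnormalized posterior mass of $B$ by $O(N^{-(k-1)/2})$.

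Now consider the plans with $y_j\leq N^{-1/2}$ for all $j\geq1$. Their prior mass is $\Omega(N^{-k\alpha/2})$, and for each of them $P_s(\y)$ is within $O(N^{-1/2})$ of uniform. Since $D_{\mathrm{KL}}\leq\chi^2$, the law of the iterated logarithm gives $ND_{\mathrm{KL}}(\hat p\,\|\,P_s(\y))=O(\log\log N)$ almost surely, uniformly over these plans. Hence
\[
\Pi_T(B)\leq3^nN^{-(k-1)/2+k\alpha/2+o(1)}\leq T^{\log3-2+o(1)}\to0 .\qedhere
\]
\end{proof}

With several independent opponents, the observation probabilities are no longer linear in the unknown strategies. The next example shows that a growth condition on the scale of $\log\log T$ can then be necessary. So Proposition~\ref{pr:main} is not a consequence of the finiteness of $S_i$ alone.

\begin{proposition}
\label{pr:two}
There is a game with two independent static opponents, and a deterministic rule that observes both opponents' actions infinitely often, for which the posterior mode under the uniform prior almost surely fails to converge to the truth.
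\end{proposition}
\begin{proof}
The opponents choose bits, equal to 1 with probabilities $a$ and $b$. Under $s'$ we see both bits. Under $s$ we see a single bit, which is the second opponent's bit if the first opponent chose 1, and a fair coin otherwise. Coded as $X\in\{-1,1\}$, it has mean $a(2b-1)$. Let the truth be $(a,b)=(0,1)$. Play so that $N_{s'}(T)=n=\lfloor\frac12\log\log T\rfloor$ for $T\geq3$, and put $N=T-n$. Up to a constant, the log posterior is
\[
\sum_{t=1}^N\log\big(1+a(2b-1)X_t\big)+n\log(1-a)+n\log b .
\]
By the law of the iterated logarithm, almost surely the sample mean $\bar X$ tends to zero, and infinitely often $\bar X<0$ and $N\bar X^2/2\geq0.9\log\log T$. At these times the expression is at most $0$ for all $b\geq1/2$, because $\log(1+x)\leq x$. At $(a,b)=(2|\bar X|,1/4)$, Pinsker's inequality shows that it is at least $N\bar X^2/2-n(\log4+o(1))$. This is positive for large $T$, since $\frac12\log4<0.9$. So infinitely often every mode has $b<1/2$.
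\end{proof}

Finally, under the uniform prior Proposition~\ref{pr:finite} guarantees an accurate model once the information exceeds $3d\log m+\log(1/\delta)$. No algorithm can replace $d\log m$ by a quantity of smaller order in all games, even when estimating a single action probability.

\begin{proposition}
\label{pr:lower}
There is an absolute constant $c>0$ with the following property. For all $k\geq1$ and $n\geq\max(k,4)$, there are a game with $d=k+1$ and $n\leq m\leq n^4$, a seminorm, and a selection rule such that, at $T=kn$, the model $\mathbf{M}_T\in\M$ of any algorithm satisfies
\[
\Pr\big(I_T(1/4)\geq c\,d\log m\ \text{ and }\ \|\mathbf{M}_T-\y^*\|\geq1/2\big)\geq c
\]
against some static $\y^*$.
\end{proposition}
\begin{proof}
The opponent privately chooses to \emph{answer} or \emph{pass}. We choose $j\in\{1,\ldots,k\}$ and a fraction $v\in(0,1)$ with denominator at most $n+1$. An opponent who answers is told $j$ and picks a bit. Otherwise chance picks a bit, equal to 1 with probability $v$. Besides our own choice, we see only the bit. Then $d=k+1$ and $n\leq m\leq2k+3+kn(n+1)\leq n^4$. Let $y_0$ be the probability of answering, and let $y_j$ be the realization probability of answering and then picking 1 when told $j$. The bit equals 1 with probability $y_j+(1-y_0)v$. Take $\|\h\|=|h_0|$.

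Devote a block of $n$ iterations to each $j$. After $t$ iterations of the block, of which $B_t$ produced a 1, choose $v_t=(B_t+1)/(t+2)$. Consider two scenarios. In the first, the opponent always passes. In the second, the opponent always answers, with probabilities $y_j=a_j$ drawn independently and uniformly from $[0,1]$ before the match. By Laplace's rule of succession, in both scenarios the next bit equals 1 with conditional probability $v_t$. So the history has the same distribution in both.

For block $j$, let
\[
G_j=\min_x\sum_{t=0}^{n-1}(v_t-x)^2=\frac1n\sum_{0\leq t<t'<n}(v_{t'}-v_t)^2,\qquad G=\sum_jG_j .
\]
If $\h=\z-\y^*$, then by (\ref{eq:lecam}) block $j$ contributes at least $\sum_t(h_j-h_0v_t)^2\geq h_0^2G_j$ to $\sum_tD_{s_t}(\z)$. So $I_T(1/4)\geq G/16$ for every $\y^*$.

We bound $G$ in the second scenario. There $v_t$ is the posterior mean of $a_j$, and hence a martingale. Its increment is $(X_t-v_{t-1})/(t+2)$, where $X_t$ is the $t$th bit of the block. By Jensen's inequality,
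\[
\mathbb{E}(X_t-v_{t-1})^2=\mathbb{E}[v_{t-1}(1-v_{t-1})]\geq\mathbb{E}[a_j(1-a_j)]=1/6 .
\]
Let $H_n=\sum_{t=1}^n1/t\geq2$. Orthogonality of the increments gives
\[
\mathbb{E}G_j\geq\frac1{6n}\sum_{t=1}^{n-1}\frac{t(n-t)}{(t+2)^2}\geq\frac{H_n-1}{54}\geq\frac{H_n}{108}.
\]
The binomial moment bound $\mathbb{E}(B_t-ta_j)^4\leq t^2$ gives
\[
\big(\mathbb{E}(v_t-a_j)^4\big)^{1/2}\leq\frac{(\sqrt t+1)^2}{(t+2)^2}\leq\frac2{t+1}.
\]
Since $G_j\leq\sum_t(v_t-a_j)^2$, Minkowski's inequality yields $(\mathbb{E}G^2)^{1/2}\leq2kH_n$. By the Paley--Zygmund inequality,
\[
\Pr(G\geq kH_n/216)\geq\frac{(\mathbb{E}G)^2}{4\,\mathbb{E}G^2}\geq432^{-2}.
\]

Split this event according to whether the model's estimate of $y_0$ is at least $1/2$. One part has probability at least $432^{-2}/2$, and it has the same probability in both scenarios. On that part the error is at least $1/2$ in one of the two scenarios. If it is the second, fix a value of $(a_j)$ by averaging. Since $kH_n\geq(d\log m)/8$, the result follows.
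\end{proof}

\section{Related research}
\label{se:related}

Bayesian opponent modeling in poker with Dirichlet priors, including Thompson's response, was studied by Southey et al.~\cite{S}. The observation model, the prior, and the FMAP algorithm used here are due to Ganzfried~\cite{G}. The closest later result is that of Nguyen, Seo, and Wang~\cite[Theorem 2]{NSW}, which assumes that the time-averaged realization weight of each of the learner's sequences stays above a positive constant. Under that assumption they can tolerate an optimization error of $o(T)$, which is more than we allow. Their coherent priors are those with $\alpha_r\geq1$, so for such priors our results also apply to the exact maximizers of their objective.

For adaptive linear regression, Lai and Wei~\cite{LW} proved strong consistency when the smallest eigenvalue of the design matrix outgrows the logarithm of the largest. Chen, Hu, and Ying~\cite{CHY} extended this to generalized linear models. Pronzato~\cite{P} obtained the $\log\log T$ condition for nonlinear least squares and Bernoulli likelihoods on a finite design space. For unconstrained linear least squares on a finite design space, such a condition can be avoided because weighted projections are bounded uniformly in the weights~\cite{St}. That fact does not directly address a constrained nonquadratic likelihood or a posterior distribution. Doob's martingale argument~\cite{D} also needs no growth condition, but it gives posterior consistency only outside a prior null set. Here that set could contain every opponent who never takes some action, and Proposition~\ref{pr:alpha} shows that exceptional opponents do exist for other priors.

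Several of our tools come from other areas. Sign-compatible decompositions go back to Rockafellar~\cite{R}. The likelihood comparison in Lemma~\ref{le:shift} is an instance of the superadditivity of separable convex functions along such decompositions, which is used in integer programming~\cite{MSW,KMW}. The ratio $2q/(p+q)$ is a standard device for maximum likelihood over convex classes~\cite{vdG}. Proposition~\ref{pr:lower} adapts to games the idea behind the lower bounds for adaptive Gaussian regression of Khamaru et al.~\cite{KDLMW} and Lattimore~\cite{L}.

Arbitrarily slow almost sure regret, as in Corollary~\ref{co:sparse}, was obtained for multi-armed bandits by Cowan and Katehakis~\cite{CK}. In structured bandit problems, logarithmic regret is known for Thompson sampling with finitely supported priors that give positive mass to the truth~\cite{GMM}, and almost surely for a modified sampler~\cite{W}. Proposition~\ref{pr:mass} takes the place of the positive-mass assumption for our continuous prior.

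\section{Conclusion}
\label{se:conclusion}

We determined exactly which selection rules make FMAP and the sequence-form posterior consistent in two-player imperfect-information games. The strategies played infinitely often must identify the opponent, and their frequencies do not matter. If this condition fails, no algorithm is consistent. The proof reduces the whole posterior to finitely many likelihood ratios. The same reduction handles opponents whose strategies converge, gives finite-time bounds, and shows that Thompson's response learns to exploit every static opponent when payoffs are observed.

Several questions remain. We do not know whether Thompson's response has expected regret that is sublinear with polynomial dependence on the size of the game. For multiple independent opponents, Proposition~\ref{pr:two} shows that some growth condition is needed in general, and it would be useful to characterize the games that need one. Opponents whose strategies do not converge are outside our analysis.

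\end{document}
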